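# The attainable propagation patterns of fluctuations in linearized power systems: meshed versus radial networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a linearized lossless power system driven by independent white disturbances, the frequency variances depend linearly on the disturbance intensities. Summing the coefficients over $k$ disjoint sets of nodes, called areas, gives a $k\times k$ propagation matrix. We determine, up to closure, which matrices occur. For every topology and all positive inertias, damping coefficients and line weights, the propagation matrix is completely positive semidefinite. Conversely, every completely positive semidefinite matrix is a limit of propagation matrices of lightly damped planar networks with identical machines, identical lines and degrees at most four, where the areas need not cover the network. Radial networks are more restricted: their propagation matrices are entrywise within a factor $18$ of a completely positive matrix. We apply these results to minimizing, over networks of any size, the share of the fluctuations that stays in its source area or reaches a conflicting area. The radial optimum is determined within a factor $18$, and meshed networks can beat it by a power of $k$. Using $\mathrm{MIP}^*=\mathrm{RE}$, we show that no algorithm approximates the unrestricted optimum within any constant factor.

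## 1. Introduction

A random power injection at one bus of a power system makes every synchronous machine fluctuate. How much each machine fluctuates depends on the inertias, the damping coefficients, the line capacities and the topology. To locate vulnerable parts of a grid, or to plan a grid which protects some areas from others, one needs to know which rules this propagation obeys.

The $\mathcal H_2$ norm measures the total size of the fluctuations. It has been used to evaluate losses [3], to place inertia [4] and to design topologies [5], but it does not record where the fluctuations go. In physics, their spread has been studied by simulation and on model networks, where tree-like and meshed grids were seen to behave differently [6, 7].

Wang et al. [2] describe the fluctuations by the stationary variance matrix of the linearized system. Wu et al. [1] derive an explicit formula for this matrix under a uniform damping-inertia ratio and evaluate it on complete graphs and star graphs. They find that the source node is affected most, and that adding nodes typically does not relieve it. Their examples raise the question of which rules of propagation hold in every network, including networks with arbitrary parameters. This paper answers that question by describing the closure of the set of all propagation patterns.

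The closest earlier result comes from quantum walks. For identical machines and vanishing damping, the formula of [1] becomes Godsil's average mixing matrix [8]. Coutinho, Godsil, Guo and Zhan [9, Corollary 3.3] proved that average mixing matrices are completely positive semidefinite. The cone of such matrices was introduced by Laurent and Piovesan [10] and is closely related to quantum correlations [11].

The contributions of this paper are the following.

1. The area-to-area propagation matrices of all networks have the same closure as the completely positive semidefinite cone. Planar networks with identical machines, identical lines and degrees at most four suffice. We also determine the closure for single-node areas, and for areas which partition a network of identical machines.
2. Every radial network, with arbitrary parameters, has a propagation matrix within a factor $18$ of a completely positive matrix. Every completely positive matrix is a limit of propagation matrices of radial networks.
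3. In a design problem without a bound on the network size, meshed networks can outperform all radial networks by an unbounded factor, and the optimal value cannot be approximated by any algorithm.

The restrictions in items 1 and 2 hold at every positive damping. The constructions which show that there are no further restrictions use light damping and large networks.

Section 2 collects notation and cited results. Section 3 formulates the problem and Section 4 states the results. Section 5 contains the proofs, and Section 6 concludes.

## 2. Preliminaries

### 2.1. Notations

Matrices are real unless stated otherwise. We write $\mathbf X\succeq0$ for a symmetric positive semidefinite matrix, $\mathbf X\le\mathbf Y$ for an entrywise inequality, and $\mathbf X\circ\mathbf Y$ for the entrywise product. The Schatten $p$-norm is $\|\cdot\|_p$, the all-ones vector is $\mathbf 1$, and the standard basis vectors are $\mathbf e_i$. A bar over a set denotes its closure.

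A *measurement* is a finite family of positive semidefinite matrices with sum $\mathbf I$. It is *projective* if its members are orthogonal projections, possibly zero. A complex Hermitian matrix $\mathbf A+\mathrm i\mathbf B$ can be replaced by the real matrix $\left[\begin{smallmatrix}\mathbf A&-\mathbf B\\ \mathbf B&\mathbf A\end{smallmatrix}\right]$. This preserves projective measurements and the normalized trace of a product of two Hermitian matrices.

### 2.2. Matrix cones and graphs

**Definition 2.1.** A symmetric $k\times k$ matrix $\mathbf F$ is

- *completely positive*, written $\mathbf F\in\mathcal{CP}^k$, if it is a finite sum of matrices $\mathbf y\mathbf y^\top$ with $\mathbf y\ge0$;
- *completely positive semidefinite*, written $\mathbf F\in\mathcal{CS}^k$, if $F_{a,b}=\operatorname{tr}(\mathbf X_a\mathbf X_b)$ for some matrices $\mathbf X_1,\dots,\mathbf X_k\succeq0$ of a common size;
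- *doubly nonnegative*, written $\mathbf F\in\mathcal{DN}^k$, if $\mathbf F\succeq0$ and $\mathbf F\ge0$.

All three sets are convex cones. The cone $\mathcal{CP}^k$ is closed, and it is stable under entrywise products.

**Lemma 2.2** (see [10, Section 1.1]). We have $\mathcal{CP}^k\subseteq\overline{\mathcal{CS}^k}\subseteq\mathcal{DN}^k$. The three cones coincide for $k\le4$. Both inclusions are strict for $k\ge5$.

For vertices $a,b$ of a simple graph $\Gamma$, write $a\sim b$ if they are adjacent, and $a\simeq b$ if they are adjacent or equal. Sums over these relations run over ordered pairs. The independence number of $\Gamma$ is $\alpha(\Gamma)$.

**Lemma 2.3.**

(i) [14] If $\mathbf y\ge0$, then $\sum_{a\simeq b}y_ay_b\ge(\sum_ay_a)^2/\alpha(\Gamma)$.

(ii) [15] Let $r\ge4$ be a power of two, and let $\Omega_r$ be the graph on $\{\pm1\}^r$ in which orthogonal vectors are adjacent. Then $\alpha(\Omega_r)=4\sum_{i<r/4}\binom{r-1}{i}$. In particular, the entropy bound for binomial sums gives $\alpha(\Omega_r)\le4\cdot2^{0.812r}$.

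### 2.3. Nonlocal games

This subsection is needed only for Theorem 4.7.

A game consists of two disjoint finite question sets, a finite answer set $\mathcal U$, a rational probability distribution on pairs $(x,y)$ with one question from each set, and a list of losing quadruples $(x,u,y,v)$ with $u,v\in\mathcal U$. We list only quadruples whose question pair has positive probability. The *quantum value* is the supremum of the winning probability over finite-dimensional entangled strategies.

We need one family of such strategies. Let $\mathbf K\succeq0$ with $\|\mathbf K\|_2=1$, and let $(\mathbf R^x_u)_{u\in\mathcal U}$ be a measurement for each question $x$. With the shared state $\operatorname{vec}\mathbf K$, the questions $(x,y)$ receive the answers $(u,v)$ with probability

$$\operatorname{tr}(\mathbf K\mathbf R^x_u\mathbf K\mathbf R^y_v).\tag{2.1}$$

**Theorem 2.4** ($\mathrm{MIP}^*=\mathrm{RE}$ [12]). From any Turing machine one can compute a game with the following properties. If the machine does not halt, the quantum value is at most $1/2$. If it halts, there are projective measurements $(\mathbf R^x_u)_{u\in\mathcal U}$ on a common finite-dimensional space with $\operatorname{tr}(\mathbf R^x_u\mathbf R^y_v)=0$ for every losing quadruple.

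The last assertion is the trace form of the perfect synchronous strategy constructed in [12].

## 3. Problem Formulation

**Definition 3.1.** A *network* is a finite connected graph $\mathcal G=(\mathcal V,\mathcal E)$ with $n$ nodes, line weights $w_{i,j}>0$, inertias $m_i>0$ and damping coefficients $d_i>0$. It is *radial* if $\mathcal G$ is a tree. Its dynamics are

$$\mathrm d\boldsymbol\delta=\boldsymbol\omega\,\mathrm dt,\qquad \mathbf M\,\mathrm d\boldsymbol\omega=-(\mathbf L\boldsymbol\delta+\mathbf D\boldsymbol\omega)\,\mathrm dt+\operatorname{diag}(\beta_i)\,\mathrm d\mathbf v.\tag{3.1}$$

Here $\mathbf M=\operatorname{diag}(m_i)$, $\mathbf D=\operatorname{diag}(d_i)$, $\mathbf L$ is the weighted Laplacian, and $\mathbf v$ is a standard Brownian motion in $\mathbb R^n$.

This is the model of [1, 2]. It linearizes the lossless swing equations at a synchronous state with phase differences $|\delta^*_{ij}|<\pi/2$, so that $w_{i,j}=K_{i,j}\cos\delta^*_{ij}$ for line capacities $K_{i,j}$. After the common phase shift is removed, the system matrix is Hurwitz [2]. The frequencies and the phase differences therefore have asymptotic variances.

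Let $P_{i,j}$ be the asymptotic variance of $\omega_j$ when $\beta_i=1$ and all other disturbances vanish. For general disturbances the variance of $\omega_j$ is $\sum_iP_{i,j}\beta_i^2$.

**Definition 3.2.** *Areas* are pairwise disjoint sets of nodes $\mathcal A_1,\dots,\mathcal A_k$. They may be empty or disconnected, and they need not cover $\mathcal V$. Their *propagation matrix* $\mathbf F$ has entries

$$F_{a,b}=\sum_{i\in\mathcal A_a}\sum_{j\in\mathcal A_b}P_{i,j}.$$

If the areas partition $\mathcal V$, the *share matrix* is $\mathbf S=\mathbf F/(\mathbf 1^\top\mathbf F\mathbf 1)$.

*Corridors* are pairwise disjoint sets of lines $\mathcal C_1,\dots,\mathcal C_{k'}$. The entry $V_{a,c}$ of the $k\times k'$ matrix $\mathbf V$ is the total variance of the phase differences in $\mathcal C_c$ caused by unit disturbances at the nodes of $\mathcal A_a$.

Thus $F_{a,b}$ is the total frequency variance which unit disturbances in area $a$ cause in area $b$.

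**Problem 3.3.** Determine which matrices $\mathbf F$ and $\mathbf V$ can be approached by networks, and how the answer depends on the topology.

The constructions below use the formula of [1] in the following form.

**Theorem 3.4** ([1, Section 4]). Suppose the machines are identical, $\mathbf M=\eta\mathbf I$ and $\mathbf D=d\mathbf I$. Write $\mathbf L=\gamma\mathbf L_0$ with $\gamma>0$, and let $\mathbf L_0=\sum_\lambda\lambda\mathbf E_\lambda$ be the spectral decomposition. Put

$$\tau=\frac{\gamma\eta}{2d^2},\qquad \kappa_\tau(\lambda,\mu)=\Big(1+\tau\frac{(\lambda-\mu)^2}{\lambda+\mu}\Big)^{-1}.$$

Then

$$\mathbf P=\frac1{2d\eta}\sum_{\lambda,\mu}\kappa_\tau(\lambda,\mu)\,\mathbf E_\lambda\circ\mathbf E_\mu.\tag{3.2}$$

If $j$ is a leaf whose line has weight $\gamma$, then a unit disturbance at node $i$ gives the phase difference in that line the variance

$$\frac1{2d\gamma}\sum_{\lambda,\mu}\kappa_\tau(\lambda,\mu)\frac{2\lambda\mu}{\lambda+\mu}(\mathbf E_\lambda)_{i,j}(\mathbf E_\mu)_{i,j}.\tag{3.3}$$

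Fractions with denominator $\lambda+\mu$ are set to zero at the origin, which makes them continuous on $[0,\infty)^2$. Formulas (3.2) and (3.3) are the blocks $\mathbf R$ and $\mathbf G$ of [1], grouped by eigenvalue. For (3.3), note that the incidence vector of the line is $\pm\mathbf L_0\mathbf e_j$.

Three consequences will be used. First, the rows of $2d\eta\mathbf P$ sum to one, so $\mathbf S=2d\eta\mathbf F/n$. Second,

$$\lim_{\tau\to\infty}2d\eta\,\mathbf P=\sum_\lambda\mathbf E_\lambda\circ\mathbf E_\lambda.\tag{3.4}$$

Third, the scale is free. For any $\theta,\tau>0$, the choice $d=(8\theta^2\tau)^{-1/4}$ and $\eta=\gamma=1/(2d\theta)$ realizes this $\tau$ and makes the prefactors in (3.2) and (3.3) both equal to $\theta$.

## 4. Main results

All proofs are given in Section 5. The first theorem solves Problem 3.3 for general networks.

**Theorem 4.1.**

(i) For every network and every choice of $k$ areas, $\mathbf F\in\mathcal{CS}^k$.

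(ii) Let $\mathbf F_0\in\overline{\mathcal{CS}^k}$, and let $\mathbf V_0\ge0$ be a $k\times k'$ matrix. Then $(\mathbf F_0,\mathbf V_0)$ is a limit of pairs $(\mathbf F,\mathbf V)$ of networks with identical machines, identical line weights and a planar graph of maximum degree at most four.

Hence the closure of the set of all pairs $(\mathbf F,\mathbf V)$ is $\overline{\mathcal{CS}^k}\times[0,\infty)^{k\times k'}$.

A non-strict inequality between continuous functions of $(\mathbf F,\mathbf V)$ therefore holds in all networks exactly when it holds on this set. If it holds for planar networks with identical machines and lines, then it holds for arbitrary topologies and parameters.

**Corollary 4.2.**

(i) For $k\le4$, a matrix is a limit of propagation matrices if and only if it is symmetric, nonnegative and positive semidefinite. For $k\ge5$ these conditions are necessary but not sufficient.

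(ii) Every network satisfies $P_{i,j}^2\le P_{i,i}P_{j,j}$. However, $P_{i,j}/P_{i,i}$ is unbounded over the networks of Theorem 4.1(ii).

Thus an undisturbed machine can fluctuate arbitrarily more than an identical machine at the source.

### 4.1. Complete graphs

With identical machines and equal weights on a complete graph, $2d\eta P_{i,i}\to1$ as $n\to\infty$ [1]. Almost nothing propagates. We show that arbitrarily small differences between the weights can change this completely when the damping is light enough.

Fix $\varepsilon>0$. Call a network *nearly uniform* if its graph is complete, its machines are identical, and any two line weights differ by a factor of at most $1+\varepsilon$.

Let $\mathcal R^k$ be the convex cone generated by the matrices $\mathbf X\circ\mathbf X$ with $\mathbf X\succeq0$ of size $k$. Let $\mathcal M^k$ be the set of $k\times k$ matrices with entries

$$\frac1r\operatorname{tr}(\mathbf Y_a\mathbf Y_b),\qquad \mathbf Y_a=\frac1\nu\sum_{x=1}^\nu\mathbf R^x_a,\tag{4.1}$$

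where $r$ and $\nu$ are arbitrary and each $(\mathbf R^x_a)_{a=1}^k$ is a projective measurement on $\mathbb R^r$.

**Theorem 4.3.**

(i) If every area is a single node, the closure of the set of propagation matrices of all networks is $\mathcal R^k$.

(ii) If the areas partition the nodes and the machines are identical, the closure of the set of share matrices is $\overline{\mathcal M^k}$.

In both cases the nearly uniform networks alone give the same closure.

### 4.2. Radial networks

**Theorem 4.4.**

(i) For every radial network, with arbitrary inertias, damping coefficients and line weights, and for every choice of $k$ areas, there is $\mathbf C\in\mathcal{CP}^k$ with

$$\mathbf F\le\mathbf C\le18\,\mathbf F.$$

(ii) Every matrix in $\mathcal{CP}^k$ is a limit of propagation matrices of weighted paths with identical machines whose areas partition the nodes.

The constant does not depend on the number of nodes or areas, on the degrees, or on the parameters.

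### 4.3. Network design

The difference between the two cones can be measured by a design problem. Let $\Gamma$ be a graph on $\{1,\dots,k\}$ whose edges mark the pairs of areas which are to be protected from each other.

**Definition 4.5.** The *exposure* of a network partitioned into $k$ areas is $\sum_{a\simeq b}S_{a,b}$. Let $J(\Gamma)$ be its infimum over all networks and partitions, and let $J_{\rm rad}(\Gamma)$ be the infimum when the network must be radial.

The exposure is the share of the total frequency variance which stays in its source area or reaches a conflicting area.

**Theorem 4.6.**

(i) For every graph $\Gamma$,

$$\frac1{18\,\alpha(\Gamma)}\le J_{\rm rad}(\Gamma)\le\frac1{\alpha(\Gamma)}.$$

(ii) For the graph $\Omega_r$ of Lemma 2.3, which has $k=2^r$ vertices,

$$\frac{J_{\rm rad}(\Omega_r)}{J(\Omega_r)}\ge\frac{k^{0.188}}{72\log_2k}.$$

**Theorem 4.7.** Fix an integer $C\ge2$.

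(i) No algorithm computes, for every $\Gamma$, a rational number in $[J(\Gamma),\,CJ(\Gamma)]$.

(ii) No computable function of $k$ bounds, for all graphs $\Gamma$ with $k$ vertices, the number of nodes needed to reach an exposure of at most $CJ(\Gamma)$.

(iii) No algorithm decides, given $k$ and integers $c_{a,b}$, whether $\sum_{a,b}c_{a,b}F_{a,b}\ge0$ holds for all networks and areas. The same is true for the class of planar networks in Theorem 4.1(ii).

Theorems 4.6 and 4.7 remain true if all machines are required to be identical.

### 4.4. Summary of the findings

**(a) On the source node.** Its dominance in the examples of [1] is not a general rule. The general rules are reciprocity, $P_{i,j}=P_{j,i}$, and the inequalities which define $\mathcal R^k$.

**(b) On the topology.** Up to a constant factor, a radial network behaves like a superposition of modes which each distribute fluctuations according to one nonnegative profile. Meshed networks do not satisfy this restriction for any constant, even when they are planar.

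**(c) On the network size.** In the examples of [1], further nodes typically do not relieve the source. With several areas, the size needed for a good design has no computable bound.

## 5. The Proofs

Let $\boldsymbol\Pi_a$ be the diagonal projection onto the nodes of $\mathcal A_a$.

We use the following continuity property. For a bounded Laplacian $\mathbf L_0$ of a finite or infinite graph, let $\zeta_{i,j}$ be the $(i,j)$ entry of its spectral measure. This is a signed measure with total variation at most one and moments $(\mathbf L_0^s)_{i,j}$. The sums in (3.2) and (3.3) are integrals of continuous functions against $\zeta_{i,j}\otimes\zeta_{i,j}$. By the Weierstrass theorem, for fixed $\tau$ they converge whenever all the moments converge and the spectra stay bounded.

### Proof of Theorem 4.1(i)

The transfer matrix from the disturbances to the frequencies is $\mathbf H(s)=s(s^2\mathbf M+s\mathbf D+\mathbf L)^{-1}$. It is complex symmetric and strictly proper, and it has no poles in the closed right half-plane.

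For real $\xi\ne0$ write $\mathbf H=\mathbf H(\mathrm i\xi)$ and $\mathbf X=\operatorname{Re}\mathbf H$. Since $\mathbf H^{-1}=\mathbf D+\mathrm i(\xi\mathbf M-\mathbf L/\xi)$,

$$\mathbf X=\tfrac12(\mathbf H+\mathbf H^*)=\mathbf H\mathbf D\mathbf H^*,\tag{5.1}$$

and this matrix is positive definite.

Closing the contour in the right half-plane gives $\int_{\mathbb R}H_{i,j}^2\,\mathrm d\xi=0$. So the real and imaginary parts of $H_{i,j}$ have the same $L^2$ norm, and Parseval's identity gives

$$P_{i,j}=\frac1{2\pi}\int_{\mathbb R}|H_{i,j}|^2\,\mathrm d\xi=\frac1\pi\int_{\mathbb R}X_{i,j}^2\,\mathrm d\xi.\tag{5.2}$$

Therefore $F_{a,b}=\frac1\pi\int\operatorname{tr}(\mathbf X_a\mathbf X_b)\,\mathrm d\xi$ with $\mathbf X_a=\mathbf X^{1/2}\boldsymbol\Pi_a\mathbf X^{1/2}\succeq0$. In finite dimensions, the integral of an integrable function with values in a convex cone lies in that cone. Hence $\mathbf F\in\mathcal{CS}^k$. $\square$

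### Proof of Theorem 4.1(ii)

The construction stores prescribed vectors in one Laplacian eigenspace. All other oscillations of the selected nodes are carried away by large grids.

**Lemma 5.1.** Let $\mathbf z_1,\dots,\mathbf z_N\in\mathbb Z^r$ and $\varepsilon>0$. There is a network as in Theorem 4.1(ii) with leaves $t_1,\dots,t_N$ on distinct lines and with the following property. For all $i,j$, under a unit disturbance at $t_i$, both the frequency variance at $t_j$ and the variance of the phase difference in the line of $t_j$ are within $\varepsilon$ of $(\mathbf z_i^\top\mathbf z_j)^2$.

*Proof.* Throughout, $\mathbf L_0$ denotes a Laplacian with unit weights.

*Step 1: a planar circuit.* Start with an ordered list of input variables $(y_1,\dots,y_r)$. Allow three operations on one entry or on two neighbouring entries:

$$(y)\mapsto(-y),\qquad (y)\mapsto(-y,-y),\qquad (y,y')\mapsto(-y-y').$$

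Represent every variable by a node. For every new variable introduce a *gate* node, joined to that variable and to its one or two arguments. The values of the variables around each gate then sum to zero. The graph stays planar, because the entries of the current list can be kept on the outer face in their list order.

The operations allow copying, negation and addition. They also allow neighbours to be exchanged, by the usual crossover for planar circuits (compare [17]):

$$(y,y')\to(y,y,y',y')\to(y,-y-y',y')\to(y,-y-y',-y-y',y')\to(y',y).$$

We can therefore produce a list which contains $\mathbf z_1^\top\mathbf y,\dots,\mathbf z_N^\top\mathbf y$ and $y_1+\dots+y_r$. The last of these forms makes the graph connected.

Arrange that the final operation on each entry is a negation. The variable $t_i$ with value $\mathbf z_i^\top\mathbf y$ is then a leaf, attached to its own gate $g_i$ of degree two. Each variable $v$ is adjacent to $j_v\in\{1,2,3\}$ gates, and $j_v\le2$ for the inputs.

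*Step 2: tuning by pendant trees.* Attach a rooted tree to a node $v$ by a line to its root. Say that the tree has *response* $\varrho$ if, for each value $f(v)$, the equations $\mathbf L_0f=f$ at the nodes of the tree have a unique solution, and this solution satisfies $f(v)-f(\text{root})=\varrho f(v)$.

A path with two nodes has response $1$, since its values are $0$ and $-f(v)$. If a new root carries subtrees whose responses sum to $s\ne0$, its equation is $sf(\text{root})=f(v)$. The new tree then has response $1-1/s$. The steps

$$(1,1)\mapsto\tfrac12,\qquad(\tfrac12)\mapsto-1,\qquad(1,\tfrac12)\mapsto\tfrac13,\qquad(\tfrac13)\mapsto-2$$

give trees with responses $-1$ and $-2$ whose nodes have degree at most three. Attach a tree with response $1-j_v$ to each variable $v$ with $j_v\ge2$.

In addition, attach a path with $3h$ nodes to each input $v$. The unique solution on this path is $f(v)\,(1,0,-1,-1,0,1,\dots)$. So the path has response $0$ and contributes $2hf(v)^2$ to $\|f\|^2$.

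With these attachments, the equation $\mathbf L_0f=f$ at a variable $v$ reduces to

$$\sum_{\text{gates }g\text{ adjacent to }v}f(g)=0.\tag{5.3}$$

*Step 3: removing the other eigenvalues.* Join each $g_i$ to the corner $o$ of its own copy of the infinite grid $Q=\{0,1,2,\dots\}^2$. The resulting graph is connected and planar, and its degrees are at most four. Its Laplacian has spectrum in $[0,8]$.

Let $f\ne0$ be a real square-summable eigenfunction with eigenvalue $\lambda$. Summing over the lines $\{u,v\}$, we have

$$\lambda\|f\|^2=\sum(f(u)-f(v))^2,\qquad(8-\lambda)\|f\|^2\ge\sum(f(u)+f(v))^2.$$

If $\lambda\in\{0,8\}$, then $|f|$ is constant on an infinite graph, which is impossible. So $0<\lambda<8$.

On the grid attached to $g_i$ we have $(\mathbf L_Q-\lambda)f=c\,\mathbf e_o$, where $\mathbf L_Q$ is the Laplacian of $Q$ and $c=f(g_i)-f(o)$. The cosine transform with kernel $\frac2\pi\cos((u+\frac12)s)\cos((v+\frac12)t)$ is unitary from $\ell^2(Q)$ onto $L^2((0,\pi)^2)$ and diagonalizes $\mathbf L_Q$. It gives

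$$\hat f(s,t)=\frac{2c}{\pi}\,\frac{\cos(s/2)\cos(t/2)}{4-2\cos s-2\cos t-\lambda}.$$

The denominator is Lipschitz and vanishes at an interior point of the square. Thus $\hat f$ is square integrable only if $c=0$. It follows that $f$ vanishes on the grid and at $g_i$. The equation at the leaf $t_i$ now reads $f(t_i)=\lambda f(t_i)$. Consequently the measures $\zeta_{t_i,t_j}$ have no atoms except possibly at $1$.

*Step 4: the eigenvalue 1.* Let $\mathbf L_0f=f$ with $f$ square summable. Apply (5.3) to the non-input variables in reverse order of creation. Each variable is adjacent to its own gate and otherwise only to gates of later variables, so $f$ vanishes at all gates. The equations at the gates then say that $f$ evaluates the circuit at some input $\mathbf y\in\mathbb R^r$.

Conversely, every $\mathbf y$ gives such an eigenfunction, with value zero on the gates and the grids. It satisfies

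$$f(t_i)=\mathbf z_i^\top\mathbf y,\qquad\|f\|^2=\mathbf y^\top(2h\mathbf I+\mathbf G)\mathbf y,$$

where $\mathbf G\succeq0$ does not depend on $h$. Therefore

$$\zeta_{t_i,t_j}(\{1\})=\mathbf z_i^\top(2h\mathbf I+\mathbf G)^{-1}\mathbf z_j.\tag{5.4}$$

*Step 5: limits.* Choose $h$ so large that $4h^2$ times the square of (5.4) is within $\varepsilon/2$ of $(\mathbf z_i^\top\mathbf z_j)^2$ for all $i,j$.

As $\tau\to\infty$, the kernel $\kappa_\tau$ converges boundedly to the indicator function of the diagonal. By Step 3, the integrals which correspond to the sums in (3.2) and (3.3) both converge to the square of (5.4). Fix a large $\tau$.

Finally, truncate the grids to squares of side $R$. Each moment of $\zeta_{t_i,t_j}$ is unchanged once $R$ is large, so the finite sums converge to these integrals as $R\to\infty$. Taking $R$ large and the scale $\theta=4h^2$ proves the lemma. $\square$

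To prove the theorem, we may assume that $\mathbf F_0\in\mathcal{CS}^k$, with factors $\mathbf X_a\succeq0$. For $\varepsilon>0$ put

$$\mathbf X'_a=\mathbf X_a\oplus\varepsilon\,\mathbf e_a\mathbf e_a^\top,\qquad \mathbf Z_c=\mathbf 0\oplus\varepsilon^{-1}\operatorname{diag}\big((\mathbf V_0)_{1,c},\dots,(\mathbf V_0)_{k,c}\big).$$

The Gram matrix of the $\mathbf X'_a$ is $\mathbf F_0+\varepsilon^2\mathbf I$, and $\operatorname{tr}(\mathbf X'_a\mathbf Z_c)=(\mathbf V_0)_{a,c}$.

Write each of these matrices as a sum of terms $\mathbf z\mathbf z^\top$, and approximate the vectors by rational ones. Since the scale is free, we may clear denominators and apply Lemma 5.1 to all the vectors together. Let $\mathcal A_a$ consist of the leaves which belong to $\mathbf X'_a$, and let $\mathcal C_c$ consist of the lines of the leaves which belong to $\mathbf Z_c$. Because $\operatorname{tr}(\mathbf z\mathbf z^\top\mathbf z'\mathbf z'^\top)=(\mathbf z^\top\mathbf z')^2$, the resulting pair $(\mathbf F,\mathbf V)$ is arbitrarily close to $(\mathbf F_0+\varepsilon^2\mathbf I,\mathbf V_0)$. Let $\varepsilon\to0$. $\square$

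### Proof of Corollary 4.2

Part (i) follows from Theorem 4.1 and Lemma 2.2. The inequality in (ii) follows from $\mathbf P\succeq0$. For the last assertion apply Lemma 5.1 with $r=1$, $z_1=1$ and a large integer $z_2$. The ratio $P_{t_1,t_2}/P_{t_1,t_1}$ is then arbitrarily close to $z_2^2$. $\square$

### Proof of Theorem 4.3

Let $\mathbf E_0=\mathbf 1\mathbf 1^\top/n,\ \mathbf E_1,\mathbf E_2,\dots$ be any projective measurement on $\mathbb R^n$. For small $\varepsilon'>0$, the matrix

$$\mathbf L_0=n(\mathbf I-\mathbf E_0)+\varepsilon'\sum_{t\ge1}t\,\mathbf E_t$$

has zero row sums and off-diagonal entries close to $-1$. It is the Laplacian of a nearly uniform network, and its spectral projections are the nonzero $\mathbf E_t$. By (3.4),

$$\sum_t\mathbf E_t\circ\mathbf E_t\ \text{ is a limit of matrices }2d\eta\mathbf P\text{ of nearly uniform networks.}\tag{5.5}$$

*Part (i).* The cone $\mathcal R^k$ is closed, because it is generated by a compact set of matrices of trace one. By (5.2) it contains all propagation matrices of single-node areas.

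Conversely, let $\mathbf X_1,\dots,\mathbf X_T\succeq0$ have size $k$, and choose $c>0$ with $c\sum_t\mathbf X_t\preceq\mathbf I/2$. For $N\ge2$ put

$$n=1+k(T+N),\qquad\mathbf Z=\mathbf I_k-\tfrac1n\mathbf 1_k\mathbf 1_k^\top-c\sum_t\mathbf X_t\succeq0.$$

Stack the row $n^{-1/2}\mathbf 1_k^\top$, the blocks $(c\mathbf X_t)^{1/2}$, and $N$ copies of $(\mathbf Z/N)^{1/2}$. The resulting $n\times k$ matrix has orthonormal columns $\mathbf f_1,\dots,\mathbf f_k$.

The tuples $(\mathbf f_1,\dots,\mathbf f_k,\mathbf e_1)$ and $(\mathbf e_1,\dots,\mathbf e_k,n^{-1/2}\mathbf 1)$ have the same Gram matrix, so an orthogonal matrix maps the first to the second. Conjugate the coordinate projections of the blocks by this matrix. We obtain a measurement as in (5.5), for which the leading $k\times k$ block of $\sum_t\mathbf E_t\circ\mathbf E_t$ is

$$n^{-2}\mathbf 1_k\mathbf 1_k^\top+c^2\sum_{t=1}^T\mathbf X_t\circ\mathbf X_t+N^{-1}\mathbf Z\circ\mathbf Z.$$

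Let $N\to\infty$ and use the scale $\theta=c^{-2}$.

*Part (ii), necessity.* Put $\mathbf Y_a=\sum_{\lambda,\mu}\kappa_\tau(\lambda,\mu)^{1/2}\mathbf E_\lambda\boldsymbol\Pi_a\mathbf E_\mu$. By (3.2), $S_{a,b}=\operatorname{tr}(\mathbf Y_a\mathbf Y_b)/n$.

The kernel $2\lambda\mu/(\lambda+\mu)=2\int_0^\infty\lambda\mu\,e^{-(\lambda+\mu)t}\mathrm dt$ is positive semidefinite. Let $(Z_\lambda)$ be a centred Gaussian vector with this covariance. Then $Z_\lambda-Z_\mu$ has variance $(\lambda-\mu)^2/(\lambda+\mu)$. For an independent standard Gaussian variable $g$, conditioning on $g$ gives

$$\mathbb E\exp\big(\mathrm i\sqrt\tau\,g(Z_\lambda-Z_\mu)\big)=\kappa_\tau(\lambda,\mu)^{1/2}.$$

Thus $\mathbf Y_a=\mathbb E[\mathbf U\boldsymbol\Pi_a\mathbf U^*]$ for the random unitary matrix $\mathbf U=\sum_\lambda e^{\mathrm i\sqrt\tau gZ_\lambda}\mathbf E_\lambda$. Each family $(\mathbf U\boldsymbol\Pi_a\mathbf U^*)_a$ is a complex projective measurement. Approximating the expectation by finite averages and passing to real matrices shows that $\mathbf S\in\overline{\mathcal M^k}$.

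*Part (ii), sufficiency.* Take data as in (4.1). Repeating the measurements almost equally often changes the $\mathbf Y_a$ arbitrarily little. So we may assume that $\nu$ is a large power of two.

Replace each projection $\mathbf R$ by $\mathbf R\otimes\mathbf I_r$, which does not change the normalized traces. The vector $\mathbf u=\sqrt r\sum_s\mathbf e_s\otimes\mathbf e_s$ then satisfies $\|\mathbf R^x_a\mathbf u\|^2=\operatorname{rank}\mathbf R^x_a$. Hence the range of $\mathbf R^x_a$ has an orthonormal basis whose sum is $\mathbf R^x_a\mathbf u$. For each $x$, these bases combine into an orthonormal basis $(\mathbf f_{x,s})_{s=1}^{r^2}$ with sum $\mathbf u$.

Take the $n=\nu r^2$ pairs $(x,s)$ as nodes. Put $(x,s)$ in $\mathcal A_a$ if $\mathbf f_{x,s}$ lies in the range of $\mathbf R^x_a$. Let $(\chi_{t,x})$ be a $\nu\times\nu$ Hadamard matrix whose first row consists of ones, and define

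$$(\mathbf E_t)_{(x,s),(x',s')}=\nu^{-1}\chi_{t,x}\chi_{t,x'}\,\mathbf f_{x,s}^\top\mathbf f_{x',s'},\qquad t=1,\dots,\nu.$$

By the orthogonality relations of $\chi$, these matrices form a projective measurement with members of rank $r^2$. Moreover $\mathbf E_1\mathbf 1=\mathbf 1$. For each $t$, the entries of $\mathbf E_t\circ\mathbf E_t$ over $\mathcal A_a\times\mathcal A_b$ sum to $\operatorname{tr}(\mathbf Y_a\mathbf Y_b)$.

Split $\mathbf E_1$ into $\mathbf E_0$ and $\mathbf E_1-\mathbf E_0$, and apply (5.5). The limiting share matrix is $1-1/\nu$ times the matrix (4.1), plus a nonnegative matrix whose entries sum to $1/\nu$. Let $\nu\to\infty$. $\square$

### Proof of Theorem 4.4

*Part (i).* Fix $\xi\ne0$, and let $\mathbf H$ and $\mathbf X$ be as in (5.1). We construct a completely positive matrix $\mathbf B$, continuous in $\xi$, with

$$\tfrac13|X_{i,j}|\le B_{i,j}\le|H_{i,j}|\qquad\text{for all }i,j.\tag{5.6}$$

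The two integrals in (5.2) then show that the completely positive matrix $\frac9\pi\int\mathbf B\circ\mathbf B\,\mathrm d\xi$ lies between $\mathbf P$ and $18\mathbf P$. Summing over areas preserves complete positivity and both inequalities. So (5.6) proves (i).

*Step 1: factorization along the tree.* We have $H_{u,u}\ne0$ because $X_{u,u}>0$. The Schur complement $(H_{i,j}-H_{i,u}H_{u,j}/H_{u,u})_{i,j\ne u}$ is the inverse of the matrix obtained from $\mathbf H^{-1}$ by deleting row and column $u$. It is therefore block diagonal with respect to the components of $\mathcal G-u$. This gives the standard identity

$$H_{i,j}H_{u,u}=H_{i,u}H_{u,j}\qquad\text{if }u\text{ lies on the path }[i,j].\tag{5.7}$$

For a node $u$ and a set of nodes $\mathcal W$, define

$$\sigma_u(\mathcal W)=\frac1{|H_{u,u}|}\sum_{v\in\mathcal W}d_v|H_{u,v}|^2.$$

By (5.1), $\sigma_u(\mathcal V)=X_{u,u}/|H_{u,u}|\le1$.

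The matrix $\mathbf N$ with entries $N_{i,j}=\sum_vd_v|H_{i,v}||H_{j,v}|$ is completely positive, and $|X_{i,j}|\le N_{i,j}$ by (5.1).

For $u\in[i,j]$, let $\mathcal W_u$ be the set of nodes whose nearest node on $[i,j]$ is $u$. For $v\in\mathcal W_u$, three applications of (5.7) give

$$|H_{i,v}||H_{j,v}|=|H_{i,j}|\,\frac{|H_{u,v}|^2}{|H_{u,u}|}.$$

Thus

$$N_{i,j}=|H_{i,j}|\,\ell_{i,j},\qquad\ell_{i,j}=\sum_{u\in[i,j]}\sigma_u(\mathcal W_u).\tag{5.8}$$

The factor $\ell_{i,j}$ can be large. We remove it by comparing it with a distance on the tree.

*Step 2: comparison with a tree distance.* Root the tree anywhere, and let $\mathcal T_u$ consist of $u$ and its descendants. Give the line from $u$ to a child $u'$ the length $\sigma_u(\mathcal T_u\setminus\mathcal T_{u'})$. With the resulting path length $\operatorname{dist}$, put

$$\rho_{i,j}=\operatorname{dist}(i,j)+\sigma_i(\mathcal T_i)+\sigma_j(\mathcal T_j).$$

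Let $t$ be the node of $[i,j]$ nearest to the root. Every other node $u$ of the path contributes exactly $\sigma_u(\mathcal W_u)$ to $\rho_{i,j}$.

Let $\mathcal T'$ be the subtree of the child of $t$ which leads to $i$, with $\mathcal T'=\emptyset$ if $i=t$. Define $\mathcal T''$ in the same way for $j$. These two sets are disjoint. The node $t$ contributes $\sigma_t(\mathcal T_t\setminus\mathcal T')+\sigma_t(\mathcal T_t\setminus\mathcal T'')$ to $\rho_{i,j}$, and $\sigma_t(\mathcal V\setminus(\mathcal T'\cup\mathcal T''))$ to $\ell_{i,j}$. Hence, also when $i=j$,

$$\rho_{i,j}-\ell_{i,j}=2\sigma_t(\mathcal T_t)-\sigma_t(\mathcal V)\in[-1,1].\tag{5.9}$$

*Step 3: the matrix $\mathbf B$.* For $s\ge0$, keep each line independently with probability $e^{-s\cdot\text{length}}$. Then $e^{-s\operatorname{dist}(i,j)}$ is the probability that $i$ and $j$ lie in the same component. The matrix of these probabilities is an average of sums of outer products of indicator vectors, so it is completely positive.

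After a positive diagonal scaling, the same holds for $(e^{-s\rho_{i,j}})$. It therefore holds for the matrix with entries

$$\frac1{1+\rho_{i,j}}=\int_0^\infty e^{-s}e^{-s\rho_{i,j}}\,\mathrm ds.$$

So $B_{i,j}=N_{i,j}/(1+\rho_{i,j})$ defines a completely positive matrix, which is continuous in $\xi\ne0$. By (5.8) and (5.9) we have $B_{i,j}\le|H_{i,j}|$ and

$$B_{i,j}\ge|H_{i,j}|\frac{\ell_{i,j}}{2+\ell_{i,j}}\ge\frac13\min\{|H_{i,j}|,N_{i,j}\}\ge\frac13|X_{i,j}|.$$

This proves (5.6).

*Part (ii).* Since the scale is free, it suffices to approach $\sum_tc_t\mathbf y_t\mathbf y_t^\top$ by share matrices. Here the $\mathbf y_t$ are probability vectors and the $c_t>0$ sum to one.

A path with $n$ nodes and unit weights has simple eigenvalues. Its nonconstant normalized eigenvectors satisfy

$$u_s(i)^2=\frac1n\Big(1+\cos\frac{(2i-1)s\pi}n\Big),\qquad1\le s<n.$$

Given a probability vector $\mathbf y$, split the path into intervals $\mathcal A_a$ with $|\mathcal A_a|/n\to y_a$. The sum $\sum_{i\in\mathcal A_a}u_s(i)^2$ lies in $[0,1]$ and differs from $|\mathcal A_a|/n$ by at most $1/(n\sin(s\pi/n))$. By (3.4), the share matrix is arbitrarily close to $\mathbf y\mathbf y^\top$ when first $n$ and then $\tau$ are large.

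Take one such path for each $t$, with sizes asymptotically proportional to $c_t$ and a common large $\tau$. Join the paths end to end by lines of weight $\varepsilon$. As $\varepsilon\to0$, the continuity property shows that $\mathbf P$ tends to the direct sum of the matrices of the separate paths. This gives the required convex combination. $\square$

### Proof of Theorem 4.6

*Part (i).* With $\mathbf C$ from Theorem 4.4(i), Lemma 2.3(i) gives

$$18\sum_{a\simeq b}F_{a,b}\ge\sum_{a\simeq b}C_{a,b}\ge\frac{\mathbf 1^\top\mathbf C\mathbf 1}{\alpha(\Gamma)}\ge\frac{\mathbf 1^\top\mathbf F\mathbf 1}{\alpha(\Gamma)}.$$

For the upper bound, apply Theorem 4.4(ii) to $\mathbf y\mathbf y^\top$, where $\mathbf y$ is uniform on a largest independent set.

*Part (ii).* The graphs $\Omega_r$ are a standard source of separations between classical and quantum graph parameters [10, Section 2.3].

Let $\boldsymbol\chi_1,\dots,\boldsymbol\chi_r$ be the rows of a Hadamard matrix. For each $\mathbf x\in\{\pm1\}^r$, the vectors $\mathbf z=\mathbf x\circ\boldsymbol\chi_t$ are orthogonal. Assigning the projection $\mathbf z\mathbf z^\top/r$ to these $r$ vertices, and zero to the others, gives a projective measurement. The average over $\mathbf x$ is $\mathbf Y_{\mathbf z}=\mathbf z\mathbf z^\top/k$.

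The matrix (4.1) then has entries $(\mathbf z^\top\mathbf z')^2/(rk^2)$ and exposure $r/k$. By Theorem 4.3(ii), $J(\Omega_r)\le r/k$. Part (i) and Lemma 2.3(ii) give $J_{\rm rad}(\Omega_r)\ge1/(72k^{0.812})$, and the claim follows. $\square$

### Proof of Theorem 4.7

Let $\phi(\Gamma)$ be the infimum of $\sum_{a\simeq b}\operatorname{tr}(\mathbf X_a\mathbf X_b)$ over all $\mathbf X_a\succeq0$ with $\|\sum_a\mathbf X_a\|_2=1$. By Theorem 4.1(i), $\phi(\Gamma)\le J(\Gamma)\le1$.

Given a Turing machine, take the game of Theorem 2.4, and let $\nu$ be its total number of questions. We use a version of the game graph from the reductions to independent set games; see [13] and the references there. The vertices of $\Gamma$ are the pairs $(x,u)$ of a question and an answer. Two distinct vertices are adjacent if they have the same question or form a losing quadruple. Put

$$\varepsilon=\nu^{-1}(30|\mathcal U|^2)^{-2}.$$

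*If the machine halts.* The matrices $\mathbf Y_{x,u}=\mathbf R^x_u/\nu$ have the form (4.1). They give a matrix $\mathbf S_0\in\mathcal M^k$ which has trace $1/\nu$ and vanishes on all adjacent pairs. Its exposure is $1/\nu$.

*If the machine does not halt.* We claim that

$$\phi(\Gamma)\ge1/\nu+\varepsilon^2.\tag{5.10}$$

Suppose that admissible matrices $\mathbf X_{x,u}$ give a smaller value. Put $\mathbf K_x=\sum_u\mathbf X_{x,u}$ and $\mathbf K=\sum_x\mathbf K_x$, so that $\|\mathbf K\|_2=1$. Let $\Lambda$ be the sum of $\operatorname{tr}(\mathbf X_{x,u}\mathbf X_{y,v})$ over the losing quadruples. The value in question is

$$\sum_x\|\mathbf K_x\|_2^2+2\Lambda=\frac1\nu+\sum_x\|\mathbf K_x-\mathbf K/\nu\|_2^2+2\Lambda.$$

Hence $\Lambda\le\varepsilon^2$ and $\|\nu\mathbf K_x-\mathbf K\|_2\le\nu\varepsilon\le1$.

Put $\mathbf A_x=(\nu\mathbf K_x)^{1/2}$ and $\mathbf A=\mathbf K^{1/2}$. There are measurements $(\mathbf R^x_u)_u$ with $\nu\mathbf X_{x,u}=\mathbf A_x\mathbf R^x_u\mathbf A_x$: invert $\mathbf A_x$ on its range, and add the projection onto its kernel to one outcome.

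The square-root inequality [16, Theorem X.1.3] gives $\|\mathbf A_x-\mathbf A\|_4^2\le\|\nu\mathbf K_x-\mathbf K\|_2\le\nu\varepsilon$. Also $\|\mathbf A\|_4=1$ and $\|\mathbf A_x\|_4^2\le2$. Hölder's inequality then yields

$$\|\nu\mathbf X_{x,u}-\mathbf A\mathbf R^x_u\mathbf A\|_2\le3\sqrt{\nu\varepsilon},\qquad\|\mathbf A\mathbf R^x_u\mathbf A\|_2\le1,\qquad\|\nu\mathbf X_{x,u}\|_2\le2.$$

So the probability (2.1) differs from $\nu^2\operatorname{tr}(\mathbf X_{x,u}\mathbf X_{y,v})$ by at most $9\sqrt{\nu\varepsilon}$. This strategy loses with probability at most

$$\nu^2\varepsilon^2+9|\mathcal U|^2\sqrt{\nu\varepsilon}\le10|\mathcal U|^2\sqrt{\nu\varepsilon}=\tfrac13.$$

That contradicts Theorem 2.4 and proves (5.10).

*Part (iii).* The inequality $\sum_{a\simeq b}F_{a,b}\ge(1/\nu+\varepsilon^2)\,\mathbf 1^\top\mathbf F\mathbf 1$ has rational coefficients. By the two cases above, it holds on $\mathcal{CS}^k$ if and only if the machine does not halt. By Theorem 4.1, its validity on $\mathcal{CS}^k$ is equivalent to its validity on either class of networks. This proves (iii).

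*Part (i).* We amplify the gap by lexicographic products. In $\Gamma[\Gamma']$, the vertices $(a,a')$ and $(b,b')$ are adjacent if $a\sim b$, or if $a=b$ and $a'\sim b'$. For admissible matrices $\mathbf X_{a,a'}$ put $\mathbf X_a=\sum_{a'}\mathbf X_{a,a'}$. Their value is at least

$$\sum_{a\sim b}\operatorname{tr}(\mathbf X_a\mathbf X_b)+\phi(\Gamma')\sum_a\|\mathbf X_a\|_2^2\ \ge\ \phi(\Gamma')\,\phi(\Gamma),$$

where we used $\phi(\Gamma')\le1$.

Let $\Gamma_t$ be the $t$-th lexicographic power of the game graph. If the machine does not halt, then $J(\Gamma_t)\ge\nu^{-t}(1+\nu\varepsilon^2)^t$.

If it halts, then $\mathbf S_0^{\otimes t}\in\mathcal M^{k^t}$, because tensor products of projective measurements are projective. This matrix vanishes on adjacent pairs of $\Gamma_t$ and has trace $\nu^{-t}$. So $J(\Gamma_t)\le\nu^{-t}$ by Theorem 4.3(ii).

Choose $t$ with $(1+\nu\varepsilon^2)^t>C$. A number in $[J(\Gamma_t),CJ(\Gamma_t)]$ is then at most $C\nu^{-t}$ exactly when the machine halts. This proves (i).

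*Part (ii).* With a bounded number of nodes there are finitely many graphs and partitions. For each of them, the Lyapunov equation expresses the exposure as a rational function of the parameters with rational coefficients. Its infimum can be computed to any accuracy by Tarski's decision procedure.

Since $\mathbf S\succeq0$ and $\mathbf 1^\top\mathbf S\mathbf 1=1$, we have $J(\Gamma)\ge1/k$. A computable bound on the number of nodes would therefore let us compute a number in $[J(\Gamma),2CJ(\Gamma)]$, contradicting (i). $\square$

In the last two proofs, the lower bounds hold for all networks and the upper bounds use identical machines. This proves the remark after Theorem 4.7.

## 6. Conclusions

For linearized lossless power systems with independent white disturbances, we have determined the closure of the set of propagation patterns without uniformity assumptions on the inertias, the damping coefficients or the line weights. It is the closure of the completely positive semidefinite cone, whereas radial networks stay within a constant factor of the completely positive cone. For at most four areas, the only general rules are symmetry, nonnegativity and positive semidefiniteness. When the number of areas is unrestricted, it is undecidable whether a given linear rule holds.

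Two questions are left open. One is whether the factor $18$ for radial networks can be replaced by $1$. The other is which patterns remain when the number of nodes or the parameter $\gamma\eta/d^2$ is bounded.

## References

[1] X. Wu, K. Xi, A. Cheng, H. X. Lin, J. H. van Schuppen and C. Zhang, *Explicit formulas for the variance of the state of a linearized power system driven by Gaussian stochastic disturbances*, arXiv:2302.06326.

[2] Z. Wang et al., *Synchronization of power systems under stochastic disturbances*, arXiv:2108.04667.

[3] E. Tegling, B. Bamieh and D. F. Gayme, *The price of synchrony: evaluating the resistive losses in synchronizing power networks*, IEEE Trans. Control Netw. Syst., 2 (2015).

[4] B. K. Poolla, S. Bolognani and F. Dörfler, *Optimal placement of virtual inertia in power grids*, IEEE Trans. Automat. Control, 62 (2017).

[5] S. Bhela, D. Deka, H. Nagarajan and V. Kekatos, *Designing power grid topologies for minimizing network disturbances: an exact MILP formulation*, arXiv:1903.08354.

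[6] H. Haehne et al., *Propagation of wind-power-induced fluctuations in power grids*, arXiv:1809.09098.

[7] S. Tamrakar, M. Conrath and S. Kettemann, *Propagation of disturbances in AC electricity grids*, arXiv:1706.10144.

[8] C. Godsil, *Average mixing of continuous quantum walks*, J. Combin. Theory Ser. A, 120 (2013), pp. 1649–1662.

[9] G. Coutinho, C. Godsil, K. Guo and H. Zhan, *A new perspective on the average mixing matrix*, arXiv:1709.03591.

[10] M. Laurent and T. Piovesan, *Conic approach to quantum graph parameters using linear optimization over the completely positive semidefinite cone*, SIAM J. Optim., 25 (2015); arXiv:1312.6643.

[11] J. Sikora and A. Varvitsiotis, *Linear conic formulations for two-party correlations and values of nonlocal games*, Math. Program., 162 (2017).

[12] Z. Ji, A. Natarajan, T. Vidick, J. Wright and H. Yuen, *MIP\*=RE*, arXiv:2001.04383.

[13] L. Mančinska, P. Spaas and T. Spirig, *Gap-preserving reductions and RE-completeness of independent set games*, arXiv:2505.05253.

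[14] T. S. Motzkin and E. G. Straus, *Maxima for graphs and a new proof of a theorem of Turán*, Canad. J. Math., 17 (1965).

[15] F. Ihringer and H. Tanaka, *The independence number of the orthogonality graph in dimension $2^k$*, Combinatorica, 39 (2019).

[16] R. Bhatia, *Matrix Analysis*, Springer, 1997.

[17] W. F. McColl, *Planar crossovers*, IEEE Trans. Comput., C-30 (1981).
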